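\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\indent{\bf Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\diam}{\mathrm{diam}}

\title{A Short Proof of the Token Decay Bound for Distributed Computation in Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the coalescing random walk (CRW) algorithm for function computation on a connected $n$-node graph. Saligrama and Alanyali showed that the expected number of tokens at time $t$ is $O(n\log(t+1)/t)$, until only a few remain, under two assumptions: balls of radius $R$, up to the diameter, contain $\Omega(R^2)$ nodes, and two walks started in a ball of radius $R$ meet within time $R^2$ with probability $\Omega(1/\log R)$. We give a short, self-contained proof under the same assumptions, with a smaller constant, in both discrete and continuous time. It consists of one packing argument and a direct induction on time. It needs no partition of the graph, no auxiliary particle systems and no recursion over doubling times.
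\end{abstract}

\section{Introduction}

A sensor network can compute a sum, a maximum or a weighted average of its measurements without maintaining routes. In the CRW algorithm each node starts with a token that carries its measurement. The tokens perform random walks, and tokens that meet fuse their values and continue as one. Only nodes holding a token transmit. The energy spent by the network is therefore governed by $N(t)$, the expected number of tokens at time $t$.

The main result of Saligrama and Alanyali~\cite[Theorem 6.3]{SA} bounds $N(t)$ on graphs that resemble a planar mesh. Suppose that every ball of radius $R$, up to the diameter, has at least $C_0R^2$ nodes. Suppose also that two walks started in a common ball of radius $R$ meet within time $R^2$ with probability at least $C_2/\log R$. Their theorem states that, for $t\ge1$ and as long as $N(t)>4$,
\begin{equation}\label{eq.SA}
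N(t)\le \frac{16}{C_0}\max\left(8,\frac{\log 2}{C_2}\right)\frac{n\log(t+1)}{t}.
\end{equation}
Under the same assumptions we prove that, for every $t\ge1$,
\[
N(t)\le 1+\frac{9}{2C_0C_2}\cdot\frac{n\log(t+1)}{t}.
\]
This implies (\ref{eq.SA}) whenever $N(t)\ge2$. Our contribution is the proof, which takes about a page and quotes no earlier result.

The standard route to such bounds is due to Bramson and Griffeath~\cite{BG}, who worked on the integer lattice. Cox~\cite{Cox} carried it over to the torus, and \cite{SA} follows Cox. Versions for spatial coalescents appear in~\cite{LS,GLW}. One partitions the graph into cells whose size depends on the unknown $N(t)$, and compares CRW with separate systems started in the cells. In each cell one counts the tokens that meet a designated token. Provided $N(t)\le 2N(2t)$, the resulting contraction can be iterated across $[t,2t]$. This gives a nonlinear recursion for $tN(t)/(n\log t)$, which is then shown to stay bounded by a case analysis.

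Other methods apply in other settings. Evans, Morris and Sen~\cite{EMS} find nearby particles by packing balls around them, for processes whose meeting probabilities are bounded below uniformly over scales. Hermon, Li, Yao and Zhang~\cite[Theorem 3.1]{HLYZ} bound the density for general continuous time chains with symmetric jump rates. That class contains neither synchronous walks nor unit rate walks on irregular graphs. Oliveira~\cite{Oliveira} and Kanade, Mallmann-Trenn and Sauerwald~\cite{KMS} bound the time to complete coalescence by global hitting, meeting and mixing times.

\subsection{Packing and Induction}

From \cite{BG,Cox} we keep only the count of tokens that meet a designated token. The rest is replaced by two steps.

\smallskip\noindent
{\bf (A)} We designate a maximal set of tokens whose balls of radius $R$ are disjoint. There are few of them, by the same volume count as in~\cite{EMS}, and every other token shares a ball of radius $R$ with one of them. So no cells and no comparison between particle systems are needed.

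\smallskip\noindent
{\bf (B)} To bound $N(t)$ we go back in time once, by about $bt$, where $b=C_2/\log(t+1)$. At that earlier time the desired bound is larger by a factor of at most $1/(1-b)$. On average, however, a fraction at least $2b$ of the undesignated tokens is lost in between. Half of this gain pays for going back and the other half pays for the designated tokens, so the bound follows by induction.

\smallskip
Maximal packings, and checking a $1/t$ rate by substitution into a recursion, are both standard devices. The saving comes from taking a step of order $t/\log t$, fixed without reference to $N(t)$. One use of the meeting estimate then suffices, and the iteration, the condition $N(t)\le2N(2t)$ and the nonlinear recursion all disappear.

\medskip\noindent
{\bf Paper Organization:} Section~\ref{sec.problem} specifies the model and the two assumptions. Section~\ref{sec.bounds} states the one-step inequality and the main theorem, and derives the time and message complexities. The one-step inequality and the theorem are proved in the appendix.

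\section{Problem formulation}\label{sec.problem}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, possibly with self-loops. Write $d(u,v)$ for the graph distance and
\[
B(u,R)=\{v\in V\mid d(u,v)<R\}.
\]
Logarithms are natural.

At time $0$ each node holds one token. In discrete time, at each step every node independently selects a uniformly random neighbor and passes on its token, if it has one. In continuous time each node does so at the ticks of its own unit rate Poisson clock. Tokens that occupy the same node at the same time merge. Everything below applies to both models, with times understood to be integers in the first.

We use two immediate consequences of this construction. First, the set of occupied nodes is a Markov process. Second, any two tokens, followed through their mergers with other tokens, move as independent random walks until they meet, because distinct nodes make independent selections. After meeting they stay together.

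Let $N(t)$ be the expected number of tokens at time $t$. One token always survives, so it is convenient to work with
\[
D(t)=N(t)-1 .
\]
Let $C_{vw}$ be the first meeting time of two independent walks started at $v$ and $w$. For $A\subset V$ put
\[
\alpha_s(A)=\min_{v,w\in A}\mathrm{Prob}(C_{vw}\le s).
\]

\begin{definition}
The graph satisfies the \emph{volume condition} with constant $C_0>0$ if
\begin{equation}\label{eq.vol}
|B(u,R)|\ge C_0R^2\quad\mbox{for all $u\in V$ and all integers $1\le R\le\diam(G)$.}
\end{equation}
It satisfies the \emph{meeting condition} with constant $C_2>0$ if
\begin{equation}\label{eq.meet}
\alpha_{R^2}(B(u,R))\ge\frac{C_2}{\log R}\quad\mbox{for all $u\in V$ and all integers $R\ge2$.}
\end{equation}
\end{definition}

Both conditions are among the hypotheses of \cite[Theorem 6.3]{SA}, and we keep the names of the constants. We do not need the upper volume bound included there, nor the meeting estimate at any other radii. Taking $R=1$ in (\ref{eq.vol}) and $R=2$ in (\ref{eq.meet}) shows that
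\begin{equation}\label{eq.const}
C_0\le1,\qquad C_2\le\log2 .
\end{equation}

\section{Logarithmic Bounds for CRW}\label{sec.bounds}

\subsection{Expected Number of Tokens}

We first record what happens during a single interval of length $R^2$.

\begin{lemma}\label{lem.step}
Suppose $G$ satisfies (\ref{eq.vol}) and (\ref{eq.meet}). Let $R\ge2$ be an integer and let $0\le p\le C_2/\log R$. Then for every time $s\ge0$,
\[
D(s+R^2)\le(1-p)\,D(s)+p\,\frac{n}{C_0R^2}.
\]
\end{lemma}

The main theorem follows from this inequality by induction. Both proofs are given in the appendix.

\begin{theorem}\label{thm.main}
Suppose $G$ satisfies (\ref{eq.vol}) and (\ref{eq.meet}). Then, in both discrete and continuous time,
\begin{equation}\label{eq.main}
N(t)\le 1+K\,\frac{n\log(t+1)}{t}\quad\mbox{for all }t\ge1,\qquad\mbox{where }K=\frac{9}{2C_0C_2}.
\end{equation}
In particular, (\ref{eq.SA}) holds at every time $t\ge1$ with $N(t)\ge2$.
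\end{theorem}

\subsection{Time and Message Complexities}

The two-phase algorithm of \cite{SA} runs CRW until about $\gamma$ tokens remain and then floods their values. The duration of its first phase is
\[
\mathbf T_\gamma=\min\{t\ge0\mid N(t)\le\gamma\}.
\]
The message complexity of that phase is $M_C(\mathbf T_\gamma)$, where $M_C(t)=\sum_{s=0}^tN(s)$ in discrete time and $M_C(t)=\int_0^tN(s)\,ds$ in continuous time.

\begin{corollary}\label{cor.complexity}
Suppose $G$ satisfies (\ref{eq.vol}) and (\ref{eq.meet}). For $2\le\gamma\le n$,
\[
\mathbf T_\gamma=O\left(\frac{n\log n}{\gamma}\right),\qquad M_C(\mathbf T_\gamma)=O(n\log^2n),
\]
with implied constants that depend only on $C_0$ and $C_2$.
\end{corollary}

\begin{proof}
Let $x=Kn/(\gamma-1)$ and $t=\lceil2x\log x\rceil$. By (\ref{eq.const}) we have $x\ge K>6$, so $t+1\le2x\log x+2\le x^2$. Theorem~\ref{thm.main} gives
\[
N(t)\le1+(\gamma-1)\frac{2x\log x}{t}\le\gamma .
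\]
Hence $\mathbf T_\gamma\le t=O(n\log n/\gamma)$. Using $N(s)\le n$ for $s<1$ and (\ref{eq.main}) for $s\ge1$, we get in either model
\[
M_C(\mathbf T_\gamma)\le M_C(t)\le n+t+Kn\log(t+1)(1+\log t)=O(n\log^2n).
\]
\end{proof}

Thus, for $\gamma$ of order $\log n$, the first phase takes time $O(n)$ and $O(\log^2n)$ messages per node. The discussion preceding Theorem 6.3 in \cite{SA} displays the message bound with a further factor $1/\gamma$. That factor is not part of their theorem, and we do not claim it. As in their theorem, (\ref{eq.vol}) and (\ref{eq.meet}) are assumptions, and we do not address their verification for particular topologies.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem.step}}

Condition on the set $S$ of occupied nodes at time $s$. Choose a maximal subset $L\subset S$ such that the balls $B(v,R)$, $v\in L$, are pairwise disjoint. If $R\le\diam(G)$, each of these balls has at least $C_0R^2$ nodes by (\ref{eq.vol}). If $R>\diam(G)$, each ball is all of $V$, so $|L|=1$. In either case
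\begin{equation}\label{eq.pack}
|L|\le1+\frac{n}{C_0R^2}.
\end{equation}

By maximality, we can assign to each $w\in S\setminus L$ a partner $v\in L$ such that $B(v,R)$ and $B(w,R)$ have a common node $u$. Then both $v$ and $w$ lie in $B(u,R)$. By (\ref{eq.meet}), the token at $w$ merges with the token at its partner by time $s+R^2$ with probability at least $p$.

Every token present at time $s+R^2$ descends either from a token in $L$ or from a token in $S\setminus L$ that has not merged with its partner. By linearity of expectation, the conditional mean number of tokens at that time is at most
\[
|L|+(1-p)(|S|-|L|)=(1-p)|S|+p|L|.
\]
Insert (\ref{eq.pack}), average over $S$ and subtract $1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm.main}}

We use induction on $\lfloor t\rfloor$. Fix $t\ge1$, assume (\ref{eq.main}) at all times in $[1,t-1]$, and put
\[
b=\frac{C_2}{\log(t+1)},\qquad R=\left\lfloor\sqrt{bt}\right\rfloor,\qquad H=K\,\frac{n\log(t+1)}{t}=\frac{9n}{2C_0\,bt}.
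\]
We must show that $D(t)\le H$. By (\ref{eq.const}) we have $b\le1$ and $C_0\le1$. If $bt<4$, then $H>n$ and the claim is trivial. This covers all $t<4$ and so starts the induction.

Now let $bt\ge4$. Then $R\ge2$, so $\sqrt{bt}<R+1\le3R/2$, and therefore
\[
\frac{n}{C_0R^2}\le\frac{9n}{4C_0\,bt}=\frac H2 .
\]
Since $R^2\le bt\le t$, we also have $2b\le C_2/\log R\le1$, the last inequality by (\ref{eq.meet}). The time $s=t-R^2\le t-4$ satisfies $s\ge(1-b)t\ge t/2\ge1$, so the induction hypothesis gives
\[
D(s)\le K\,\frac{n\log(t+1)}{(1-b)t}=\frac{H}{1-b}.
\]
Apply Lemma~\ref{lem.step} with $p=2b$, and use $1-2b\le(1-b)^2$:
\[
D(t)\le(1-2b)\frac{H}{1-b}+2b\cdot\frac H2\le(1-b)H+bH=H .
\]
This proves (\ref{eq.main}).

Finally, if $N(t)\ge2$ then $N(t)\le2D(t)$. Since $2K=9/(C_0C_2)$ and $9<16\log2$, inequality (\ref{eq.SA}) follows. \hfill$\Box$

\end{document}
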